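# Control Barrier Functions at Standstill: The Exact Parking Radius of a Car Near a Circular Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how close to a circular obstacle a strict control barrier function (CBF) can certify a parked car in every heading. We consider an obstacle of radius $R$ and a kinematic bicycle that can reverse, has bounded acceleration, and has minimum turning radius $\rho$. CBFs are continuously differentiable and time-invariant. The *parking radius* of a CBF is the distance from the obstacle center beyond which it certifies all states of rest. We prove that the infimum of this radius is $\max\{R,\rho\}$. If the safe speeds at each pose must form an interval, the infimum is $R+2\rho$. A strict CBF that depends only on position and its time derivative certifies no state of rest. We also show that $\max\{R,\rho\}$ is the threshold for robust obstacle avoidance from rest by continuous state feedback.

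## I. INTRODUCTION

Control barrier functions (CBFs) [1] are a common tool for keeping automated vehicles away from obstacles. A CBF certifies a set of states as safe and defines a safety filter that keeps the vehicle in this set. It matters whether the CBF inequality is strict. Strictness gives a margin against disturbances and, for smooth data and unconstrained inputs, a locally Lipschitz filter [2].

Position constraints can be turned into candidate CBFs by the high-order [3], backstepping [4], and rectified [5] constructions. Gacsi, Cohen, and Molnar [6] developed a combination of the last two, activated backstepping, which is strict by design. They applied it to a kinematic bicycle passing a circular obstacle, assuming that the speed never vanishes. Since stopping is the simplest way to avoid a collision, this raises a question: *how close to the obstacle can a strict CBF allow the car to stand still?*

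To our knowledge, existing results do not answer this. Barriers built from turning maneuvers [7], [8] give sufficient conditions. Converse theorems [9], [10] derive barriers from robust safety, but do not say when robust safety is achievable. The closest results are the topological obstructions of Kvalheim and Koditschek [11] and of de Sa and Ames [12]. These test a given bounded safe set with nonzero Euler characteristic, whereas our safe set is unbounded and may be chosen freely.

Our main contribution is the exact answer for a circular obstacle of radius $R$ and a car with bounded acceleration and turning radius $\rho$. However small the obstacle and however strong the brakes, every strict CBF rejects some parked pose on each concentric circle of radius less than $\rho$. Conversely, every radius above $\max\{R,\rho\}$ can be certified. Below $R+2\rho$, this requires an unusual safe set: at some pose it must permit driving forward and in reverse, but forbid standing still. The lower bounds rest on a device that continues trajectories through their stops, so that degree theory can be applied.

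## II. BACKGROUND

### A. Vehicle Model and Control Barrier Functions

The state $x=(q,v)\in X=Q\times\mathbb R$ consists of a pose $q=(y,\vartheta)\in Q=\mathbb R^2\times\mathbb S^1$ and a signed speed $v$. Let $e=(\cos\vartheta,\sin\vartheta)$ and $n=(-\sin\vartheta,\cos\vartheta)$. The bicycle model $\dot x=F(x,u)$ is:

$$
\dot y=ve,\qquad \dot\vartheta=vc,\qquad \dot v=a, \tag{1}
$$

with $u=(c,a)\in U=[-1/\rho,1/\rho]\times[-A,A]$ and $0<\rho,A<\infty$. This is the model of [6] with input limits added. The curvature $c$ is the tangent of the steering angle divided by the wheelbase. We treat all quantities as dimensionless.

For $R>0$, the constraint set is $\mathcal C=\{x:|y|\ge R\}$. A function $h\in C^1(X)$ defines the safe set $\mathcal S=\{h\ge0\}$. We write $\dot h=\nabla h\cdot F$ and $h_v=\partial h/\partial v$.

**Definition 1.** The function $h$ is a *CBF* if $\mathcal S\subset\mathcal C$ and there is an extended class-$\mathcal K$ function $\alpha$ such that:

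$$
\max_{u\in U}\dot h(x,u)>-\alpha(h(x))\qquad\forall x\in\mathcal S. \tag{2}
$$

By continuity, (2) then holds on an open neighborhood of $\mathcal S$, as required in [6]. Our lower bounds use only $\mathcal S\subset\mathcal C$ and two consequences of (2).

**Lemma 1.** *Every CBF has the following properties.*

- *(P1) If $h(q,0)=0$, then $h_v(q,0)\ne0$.*
- *(P2) Some locally Lipschitz feedback $k=(k_1,k_2):X\to U$ renders $\mathcal S$ forward invariant.*

*Proof.* At $v=0$ we have $\dot h=h_va$, which gives (P1). Near each zero of $h$, some constant input gives $\dot h>0$. Since $U$ is convex and $\dot h$ is affine in $u$, a partition of unity yields a smooth feedback with $\dot h>0$ on $\{h=0\}$, as in [12, Prop. 1]. ∎

For the constructions, we use a classical way of smoothing trapping regions, in the spirit of Conley [13].

**Lemma 2.** *Let $\Psi_t$ be a smooth complete flow on a manifold. Let $\mathcal N$ be a closed set with $\Psi_t(\mathcal N)\subset\operatorname{int}\mathcal N$ for all $t>0$. For each $T>0$, there is a smooth $h$ that equals $1/2$ on $\mathcal N$ and $-1/2$ outside $\Psi_{-2T}(\mathcal N)$, with $\dot h\ge0$ everywhere and $\dot h>0$ on $\{h=0\}$.*

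*Proof.* The set $\mathcal O=\Psi_{-T}(\operatorname{int}\mathcal N)$ is open, forward invariant, and contains $\mathcal N$. Choose a smooth $[0,1]$-valued function $\chi$ with $\{\chi=1\}=\mathcal N$ and $\{\chi>0\}=\mathcal O$. Set:

$$
h=\frac1T\int_0^T\chi\circ\Psi_t\,dt-\frac12,\qquad\text{so that}\qquad T\dot h=\chi\circ\Psi_T-\chi .
$$

If $x\in\mathcal N$, then $h(x)=1/2$. If $\Psi_T(x)\notin\mathcal O$, then $h(x)=-1/2$. Since $\chi(x)>0$ implies $\chi(\Psi_T(x))=1$, we have $\dot h\ge0$, with equality only in these two cases. ∎

### B. Safe Sets at Standstill

The *gear reversal* $\iota(y,\vartheta,v)=(y,\vartheta+\pi,-v)$ maps solutions with input $u$ to solutions with input $-u$. It preserves $y$ and $\dot y$. We also write $\iota$ for its action on poses.

**Definition 2.** The *parking set* and *parking radius* of $h$ are:

$$
\mathcal P=\{q:h(q,0)\ge0\},\qquad r(h)=\inf\{r>0:\ |y|\ge r\implies q\in\mathcal P\},
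$$

where $\inf\emptyset=\infty$. We call $h$ *gear-symmetric* if $h\circ\iota=h$. We call it *speed-convex* if $\{v:h(q,v)\ge0\}$ is an interval, possibly empty, for each $q$.

The four constructions compared in [6] are functions of $(y,\dot y)$, hence gear-symmetric.

If (2) is relaxed to a non-strict inequality, the parking problem is trivial. The stopping-distance function $|y|-R-v^2/(2A)$, smoothed near $y=0$, is constant on trajectories in its safe set under $a=A\,y\cdot e/|y|$. Its parking radius is $R$. Any loss beyond $R$ is therefore the cost of strictness.

## III. THE PARKING RADIUS

A useful safe set should also contain moving states. We therefore consider the states with speed at most $V$ that have room to brake before reaching radius $r$:

$$
\mathcal B(r,V)=\{x:\ |v|\le V,\ |y|\ge r+v^2/(2A)\}.
$$

**Theorem 1.** *Consider system (1) with the constraint set $\mathcal C$.*

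1. *Every gear-symmetric CBF has $r(h)=\infty$.*
2. *The infimum of $r(h)$ over speed-convex CBFs is $R+2\rho$. The same holds for CBFs with a connected parking set.*
3. *The infimum of $r(h)$ over all CBFs is $\max\{R,\rho\}$.*

*In cases 2 and 3, for every $r$ above the infimum and every $V>0$, some CBF of the stated class satisfies $\mathcal B(r,V)\subset\mathcal S$.*

This follows from the lower bounds in Theorem 2 and the constructions in Theorem 3.

### A. Continuing Trajectories Through a Stop

A safe trajectory may stop and reverse while a nearby one drives on. To handle this, we replace the negative-speed half of the safe set by an artificial one in which the car keeps moving forward.

Let $h\in C^1(X)$ satisfy $\mathcal S\subset\mathcal C$, (P1), and (P2), and write $h_0(q)=h(q,0)$. Choose a smooth $b:Q\to\mathbb R$ with $b(q)h_v(q,0)>0$ on $\{h_0=0\}$. The vector $(b,h_0)$ never vanishes. Its winding number along the circle $\{y=0\}$ is zero, because $h_0<0$ there. This circle is a deformation retract of $Q$, so there are $C^1$ functions $m>0$ and $G$ on $Q$ with:

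$$
h_0=m\sin G,\qquad b=m\cos G,\qquad -\pi<G<0\ \text{ on }\{|y|<R\}. \tag{3}
$$

The function $h\circ\iota$ satisfies the same hypotheses as $h$. Its corresponding data are $-b\circ\iota$ and $-\pi-G\circ\iota$.

Define the continuous function:

$$
\tilde h(q,v)=\begin{cases}h(q,v)&\text{if }v\ge0,\\ m(q)\sin\big(G(q)+v\big)&\text{if }v\le0.\end{cases} \tag{4}
$$

Below, a prime on a function of the state denotes its derivative with respect to arc length $s$.

**Lemma 3.** *For each $\bar r>0$, there is a locally Lipschitz $w:X\to\mathbb R$ such that the solutions of:*

$$
y'=e,\qquad\vartheta'=k_1(q,v),\qquad v'=w(q,v) \tag{5}
$$

*exist for all $s\ge0$. Solutions starting in $\{\tilde h\ge0\}$ remain there as long as $|y|<\bar r$.*

*Proof.* Put $\beta=m\cos(G+v)$. By compactness, there is $\varepsilon>0$ such that $h_v\beta\ge\varepsilon$ at all zeros of $h$ with $|y|\le\bar r$ and $0\le v\le3\varepsilon$. For large $\Lambda$, the choice $v'=\Lambda\beta$ gives $h'>0$ at these zeros. At a zero of $m\sin(G+v)$, it gives that function the derivative $\beta G'+\Lambda m^2$. This is also positive for $|y|\le\bar r$ and large $\Lambda$.

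Take a smooth $[0,1]$-valued $\chi(v)$ that equals $1$ for $v\le\varepsilon$ and $0$ for $v\ge2\varepsilon$. Set:

$$
w=\chi\Lambda\beta+(1-\chi)k_2/v,
$$

where the second term is zero for $v\le\varepsilon$. This function is bounded whenever $y$ is bounded, so solutions exist for all $s\ge0$.

It remains to show that a solution starting at a zero of $\tilde h$ with $|y|<\bar r$ stays in $\{\tilde h\ge0\}$ for a short time.

- If $v<\varepsilon$, each applicable branch of (4) has positive derivative.
- If $v>2\varepsilon$, then (5) is the closed loop from (P2) divided by $v$.
- If $\varepsilon\le v\le2\varepsilon$, all nearby zeros of $h$ are regular. At these zeros, (5) is a convex combination of two fields with $h'\ge0$. Nagumo's theorem gives local invariance. ∎

We will also use the body-frame coordinates $W=y\cdot e$ and $Y=y\cdot n$. Along a unit-speed forward path with curvature $c$:

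$$
\big(|y|^2/2\big)'=W,\qquad W'=1+cY,\qquad Y'=-cW. \tag{6}
$$

### B. Lower Bounds

We recall the mod 2 degree of a proper continuous map between 3-manifolds with connected target [15, Ch. VIII]. For smooth maps, it counts the preimages of a regular value. It is additive over disjoint open pieces of the domain, and it vanishes if the map is not onto. It is invariant under proper homotopies, including those defined on an open subset of the product of $[0,1]$ with a manifold.

**Theorem 2.** *Let $h\in C^1(X)$ satisfy $\mathcal S\subset\mathcal C$, (P1), and (P2).*

*(a) If $h$ is gear-symmetric, there is no position at which $\mathcal P$ contains every heading.*

*For (b) and (c), suppose that $\mathcal P$ contains every pose with $|y|=r$.*

*(b) If $r<R+2\rho$, then $\mathcal P$ is disconnected, and some pose outside $\mathcal P$ has safe speeds of both signs.*

*(c) We have $r\ge\max\{R,\rho\}$.*

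*Proof of (a).* By symmetry, we may replace $b$ by $(b-b\circ\iota)/2$. Then (3) gives $G+G\circ\iota\in\pi+2\pi\mathbb Z$. This continuous function is constant, and its value inside the obstacle is $-\pi$.

Suppose that all headings at some position belong to $\mathcal P$. On this circle of poses, $G$ takes values in a single interval $[2\pi j,2\pi j+\pi]$ with $j\in\mathbb Z$. Hence $-\pi\in[4\pi j,4\pi j+2\pi]$, which is impossible. ∎

*Proof of (b).* Suppose that one of the two conclusions fails. We show that $r\ge R+2\rho$.

On the torus $\{|y|=r\}$, the function $G$ takes values in one interval $[2\pi j,2\pi j+\pi]$. Gear reversal replaces $j$ by $-j-1$, so we may assume $j\ge0$. Apply Lemma 3 with $\bar r=r+1$, and start (5) on this torus with $v=0$.

We first claim that these solutions avoid the obstacle as long as $|y|<\bar r$. The continuous quantity $H=G+\min\{v,0\}$ is initially nonnegative. Inside the obstacle, $\tilde h\ge0$ forces $v<0$, and then (3) and (4) give $H\le-\pi$. It therefore suffices to rule out a first time $s_*$ with $H=-\pi$.

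Just before $s_*$ we have $-\pi<H<0$. By (4), this forces $v>0$, so $G=H$ and $q\notin\mathcal P$. In the limit, $G(q(s_*))=-\pi$. Thus $q(s_*)$ lies in $\mathcal P$, in a different component from the torus.

Moreover, $h_v(q(s_*),0)<0$, so $h(q(s_*),v_-)>0$ for some $v_-<0$. Just before $s_*$, both $v_-$ and $v(s)>0$ are then safe at $q(s)\notin\mathcal P$. Both conclusions of (b) would hold, contrary to our assumption. This proves the claim.

Next we quantify the classical left-or-right obstruction to continuous obstacle avoidance [14]. Fix an initial position with $|y|=r$. Parametrize the headings with $W<0$ by the initial value of $\ell=Y/|y|\in(-1,1)$. For $0<\delta<1$, let $I_\pm$ consist of the headings for which there is $s\ge0$ with $W<0$ on $[0,s]$ and $\pm\ell(s)>1-\delta$. Both sets are open and nonempty.

They also cover $(-1,1)$. For any other heading, as long as $W<0$ we would have $R\le|y|\le r$ and $W\le-R\sqrt{1-(1-\delta)^2}$. This bound would persist for all $s$, contradicting (6).

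By connectedness, some heading lies in $I_+\cap I_-$. On its path, $|y|$ decreases from $r_1$ to $r_2$, where $R\le r_2<r_1\le r$, while $Y$ changes by at least $(1-\delta)(r_1+r_2)$. Since $|Y'|\le-W/\rho$ on this arc:

$$
(1-\delta)(r_1+r_2)\le\frac{r_1^2-r_2^2}{2\rho}.
$$

Thus $r-R\ge2\rho(1-\delta)$. Let $\delta\to0$. ∎

*Proof of (c).* Clearly $r\ge R$. Suppose $r<\rho$, and put $Q_r=\{q:|y|<r\}$.

*Step 1: a surface around the obstacle.* By (P1) and compactness, there are $v_0,\eta>0$ such that every $q\in\overline{Q_r}$ with $|h_0(q)|\le3\eta$ satisfies:

$$
b(q)\ne0,\qquad h\big(q,v_0\operatorname{sgn}b(q)\big)>0. \tag{7}
$$

Decrease $\eta$ so that $h_0<-3\eta$ on $\{y=0\}$. Choose a smooth $g$ with $|g-h_0|<\eta$ and a regular value $\lambda\in(-2\eta,-\eta)$ of $g$. Let $Z$ be the component of $\{g<\lambda\}$ containing $\{y=0\}$.

We have $h_0<0$ on $\overline Z$. Hence $\overline Z$ misses the torus $\{|y|=r\}$ and is a compact subset of $Q_r$. Its boundary is a finite union of smooth closed connected surfaces, on which (7) holds.

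A generic path from $Z$ to $Q\setminus Q_r$ crosses one of these surfaces, say $\Sigma$, an odd number of times. Since $Q$ is diffeomorphic to an open subset of $\mathbb R^3$, the Jordan–Brouwer theorem shows that $\Sigma$ separates $Q$. The connected sets $Z$ and $Q\setminus Q_r$ therefore lie on opposite sides of $\Sigma$.

The sign of $b$ is constant on $\Sigma$. After gear reversal if necessary, it is positive. Then (7) gives $\Sigma\times\{v_0\}\subset\mathcal S$.

*Step 2: the paths from $\Sigma$ cover $Z$ with degree one.* Apply Lemma 3 with $\bar r=r$. Let $(\Phi(q,s),v(q,s))$ be the solution of (5) from $(q,v_0)$, and define the open set:

$$
\Omega=\{(q,s)\in\Sigma\times(0,\infty):\ \Phi(q,[0,s])\subset Q_r,\ \Phi(q,s)\in Z\}.
$$

Inside $Q_r$, equation (6) gives $W'\ge\mu:=1-r/\rho>0$. Hence $s\le2r/\mu$ on $\Omega$. Also, $|y|^2$ is convex along each of these arcs, so the whole arc satisfies $|y|\le\max_{\overline Z}|y|<r$. These bounds and $\Sigma\cap Z=\emptyset$ show that $\Phi:\Omega\to Z$ is proper.

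Multiply the curvature of every path, as a function of $s$, by $\tau\in[0,1]$, and define the domains in the same way. The same bounds hold, so this is a proper homotopy. At $\tau=0$ the paths are straight. The preimages of a regular value in $Z$ are then the crossings of its backward ray with $\Sigma$. Their number is odd by Step 1. Thus $\Phi$ has degree one.

*Step 3: the degree is zero.* On $\Omega$ we have $\tilde h(\Phi,v)\ge0$ and $h_0(\Phi)<0$, so $v\ne0$. The sign of $v$ splits $\Omega$ into two sets $\Omega_+$ and $\Omega_-$ that are open and closed in $\Omega$. The restriction of $\Phi$ to each is proper.

States arising from $\Omega_+$ belong to $\mathcal S\subset\mathcal C$. Hence $\Phi(\Omega_+)$ misses $\{y=0\}\subset Z$.

By compactness, there is $s_0>0$ with $v>0$ on $\Sigma\times[0,s_0]$. On $\Omega_-$ we therefore have $W(\Phi)\ge\min_\Sigma W+\mu s_0$. Hence $\Phi(\Omega_-)$ misses the points of $Z$ near a minimizer of $W$ on $\Sigma$.

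Neither restriction is onto, so both have degree zero. This contradicts Step 2. ∎

### C. Matching Constructions

**Theorem 3.** *Let $V>0$.*

*(a) For $r>R+2\rho$, there is a speed-convex CBF with a connected parking set and $\mathcal B(r,V)\subset\mathcal S$.*

*(b) For $r>\max\{R,\rho\}$, there is a smooth CBF with $\mathcal B(r,V)\subset\mathcal S$.*

*Both satisfy (2) for every extended class-$\mathcal K$ function $\alpha:\mathbb R\to\mathbb R$.*

The first construction combines a turning-circle barrier [7], [8] with the activation $\operatorname{ReQU}(\xi)=\max\{\xi,0\}^2$ used in [5], [6].

*Proof of (a).* Choose $\rho_1>\rho$ and $D$ with $R+\rho_1<D<r-\rho_1$. For small $\varepsilon\in(0,1)$, put:

$$
M=Y+\rho_1,\qquad\Delta=\sqrt{W^2+M^2+2\varepsilon WM}.
$$

Since $W^2+M^2=|y+\rho_1n|^2$:

$$
\sqrt{1-\varepsilon}\,(|y|-\rho_1)\le\Delta\le\sqrt{1+\varepsilon}\,(|y|+\rho_1). \tag{8}
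$$

Let $\xi_1=(V+1)^2/(2A)$. Choose a smooth $\sigma:\mathbb R\to\mathbb R$ with $0\le\sigma'\le1$ that is the identity on $[-D/2,\xi_1]$ and constant on each of $(-\infty,-3D/4]$ and $[\xi_1+1,\infty)$. Define:

$$
h=\sigma(\Delta-D)-\frac{\operatorname{ReQU}(\varepsilon-v)}{2A}. \tag{9}
$$

This function is $C^1$. For small $\varepsilon$, (8) gives $\mathcal B(r,V)\subset\mathcal S\subset\mathcal C$. It is speed-convex because it is nondecreasing in $v$. In the coordinates $(W,M,\vartheta)$, its parking set is the exterior of an ellipse times a circle, which is connected.

Put $\lambda=c\rho_1$ and $\nu=\rho_1/\rho-1>0$, so that the steering limit reads $|\lambda|\le1+\nu$. By (6):

$$
\Delta\Delta'=(1-\lambda)(W+\varepsilon M)+\lambda\varepsilon(M^2-W^2)/\rho_1 .
$$

For small $\varepsilon$, we can make $\Delta'>0$ whenever $0<\Delta\le D+\xi_1+1$. If $|W|<|M|$, take $\lambda=1$. Otherwise $W\ne0$, and $\lambda=1-\nu\operatorname{sgn}W$ gives:

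$$
\Delta\Delta'\ge\nu(1-\varepsilon)|W|-(1+\nu)\varepsilon W^2/\rho_1>0,
$$

because $W$ is bounded on this region.

With $a=A$, we have $\dot h=v\sigma'\Delta'+\max\{\varepsilon-v,0\}$ on $\mathcal S$. For $v\le0$, take $c=0$. Then $|\Delta'|=|W+\varepsilon M|/\Delta\le1$, so $\dot h\ge\varepsilon$. For $v>0$, the steering above gives $\dot h>0$ unless $v\ge\varepsilon$ and $\sigma'=0$. In that case $\dot h=0$ and $h>0$. Thus (2) holds. ∎

The second construction turns the direction of travel *toward* the obstacle. This keeps nearby cars away from tangential headings, so that nose-in and tail-in poses can be treated separately.

*Proof of (b).* Let $z=|y|$, $\phi=\vartheta-\arg y$, and $p=\cos\phi$. Then $\dot z=vp$ and $\dot\phi=v(c-\sin\phi/z)$. Choose constants with:

$$
\max\{R,\rho\}<z_0<z_1<z_2<z_3<r,\qquad\gamma>0,\qquad1/z_0+2\gamma\le1/\rho .
$$

The steering law $c=\big[1/z+\gamma(1-\tanh(vp))\big]\sin\phi$ is admissible for $z\ge z_0$. It gives:

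$$
\dot z=vp,\qquad\dot\phi=\gamma v\big(1-\tanh(vp)\big)\sin\phi,\qquad\dot v=a. \tag{10}
$$

We study (10) on all of $\mathbb R\times\mathbb S^1\times\mathbb R$. Whatever the acceleration:

$$
J=(1-p^2)\exp\big(2\gamma(z_3-z)\big)\qquad\text{satisfies}\qquad\dot J=-2\gamma J\,vp\tanh(vp)\le0. \tag{11}
$$

*Step 1: the trapping region.* Choose $0<A_1<A$ with $V^2/(2A_1)<V^2/(2A)+r-z_1$. Put $E=(z-z_2)^2+(z-z_2)v+v^2$ and:

$$
g_1=z-z_1-\frac{(v-\varepsilon p)^2}{2A_1},\qquad g_2=(V+1)^2-v^2,\qquad g_3=E-\varepsilon^2+\operatorname{ReQU}(p).
$$

Let $\mathcal N=\{J\le1,\ g_1\ge0,\ g_2\ge0,\ g_3\ge0\}$. Throughout, $\varepsilon>0$ is sufficiently small. In particular, $\mathcal B(r,V)\subset\mathcal N$.

Let $\mathcal P_-=\mathcal N\cap\{v=0,\ p\le0,\ z\le z_2\}$. On this set, $J\le1$ excludes $p=0$, and $g_3\ge0$ excludes $z=z_2$. Hence $\mathcal P_-$ is both open and closed in $\mathcal N\cap\{v=0\}$.

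*Step 2: the acceleration.* We claim that at each point of $\mathcal N$, some $a\in[-A,A]$ satisfies:

- (i) $\dot g_i>0$ for every $i$ with $g_i=0$;
- (ii) if $v=0$, then $a<0$ on $\mathcal P_-$ and $a>0$ elsewhere.

Suppose $g_3=0$. Then $|z-z_2|,|v|\le2\varepsilon$ and $p\le\varepsilon$. Thus $g_1,g_2>0$. Also, $J\le1$ bounds $|p|$ below by a positive constant independent of $\varepsilon$. It follows that $p<0$ and $E=\varepsilon^2$. The admissible choice $a=-p(z-z_2+v)$ gives $\dot g_3=-pE>0$. At $v=0$ it has the sign of $z-z_2$, as (ii) requires.

Suppose $g_1=0$. Take $a=A_1p+\varepsilon\dot p-\varepsilon(v-\varepsilon p)$. This is admissible because $A_1<A$ and $v,\dot p$ are bounded on $\mathcal N$. It gives:

$$
\dot g_1=\varepsilon p^2+\varepsilon(v-\varepsilon p)^2/A_1 .
$$

This is positive, since $p=v=0$ would imply $z=z_1$ and $J>1$. At $v=0$ we have $z<z_2$ and $a=(A_1+\varepsilon^2)p$, so (ii) holds.

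Suppose $g_2=0$. Take $a=-A\operatorname{sgn}v$ instead. This gives $\dot g_2>0$ and maximizes $\dot g_1$, so it also works when $g_1=0$. At all remaining points only (ii) matters, and the claim follows.

A value that works at one point works at all nearby points of $\mathcal N$, and the conditions are convex in $a$. A partition of unity gives a globally defined smooth feedback $a(z,\phi,v)\in[-A,A]$ satisfying (i) and (ii) on $\mathcal N$. The resulting flow $\Psi_t$ of (10) is complete.

*Step 3: strict invariance.* By (11) and (i), solutions starting in $\mathcal N$ remain there and have $g_1,g_2,g_3>0$ for $t>0$. Suppose that $J=1$ at some time $t>0$. Then (11) gives $vp\equiv0$ on $[0,t]$. Wherever $v\ne0$, we would have $p\equiv0$ locally, although $\dot p=-\gamma v\ne0$. Hence $v\equiv0$, contradicting (ii). Therefore $\Psi_t(\mathcal N)\subset\operatorname{int}\mathcal N$ for all $t>0$.

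On $\mathcal N$ we have $z\ge z_1$ and $|v|\le V+1$. Thus $\Psi_{-2T}(\mathcal N)\subset\{z>z_0\}$ for small $T$. The function $h$ from Lemma 2 equals $-1/2$ for $z\le z_0$, so it defines a smooth function on $X$. Its safe set contains $\mathcal B(r,V)$ and lies in $\{z>z_0\}\subset\mathcal C$, where the steering is admissible. Finally, $\dot h\ge0$ on $\mathcal S$ and $\dot h>0$ on $\{h=0\}$, which gives (2). ∎

### D. Consequences for Safe Controllers

The threshold $\max\{R,\rho\}$ can be stated without barrier functions. Call a feedback $k:X\to U$ *robustly safe from radius $r$* if, for some continuous $d:X\to(0,\infty)$, every solution of $|\dot x-F(x,k(x))|\le d(x)$ that starts at rest with $|y|=r$ stays in $\mathcal C$.

**Corollary 1.** *A continuous feedback that is robustly safe from radius $r$ exists if $r>\max\{R,\rho\}$. None exists if $r<\max\{R,\rho\}$.*

*Proof.* For existence, take $h$ from Theorem 3(b) and a smooth feedback with $\dot h>0$ on $\{h=0\}$. Choose $d$ so that $d|\nabla h|<\dot h$ near this set.

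For nonexistence, we use the reachable-set argument of converse barrier theorems [9], [10]. Suppose $k$ is continuous and robustly safe from radius $r$. Approximate it by a smooth $U$-valued feedback whose closed-loop field $\hat F$ satisfies $|\hat F-F(\cdot,k)|<d/2$. Let $\mathcal N\subset\mathcal C$ be the closure of the set reachable from the stated initial states along curves with $|\dot x-\hat F|<d/2$.

Let $x(\cdot)$ be a solution of $\dot x=\hat F$ starting in $\mathcal N$, and let $t>0$. For all small $\xi_0,\xi_1\in\mathbb R^4$, the curve:

$$
\tau\mapsto x(\tau)+(1-\tau/t)\xi_0+(\tau/t)\xi_1,\qquad0\le\tau\le t,
$$

is of the allowed kind. Choosing $x(0)+\xi_0$ reachable and varying $\xi_1$ shows that $x(t)\in\operatorname{int}\mathcal N$.

Apply Lemma 2 to $\hat F/\sqrt{1+|\hat F|^2}$ with $T=R/4$. This gives a CBF for the obstacle of radius $R/2$ whose parking set contains all poses with $|y|=r$. Theorem 2(c) gives $r\ge\rho$, and $r\ge R$ is immediate. ∎

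The lower bounds also apply if strictness is replaced by regularity of the safety filter:

$$
k(x)=\operatorname*{argmin}_{u\in U}\ (u-u_{\rm d})^\top\Gamma(u-u_{\rm d})\quad\text{s.t.}\quad\dot h(x,u)\ge-\alpha(h(x)), \tag{12}
$$

where $\Gamma$ is positive definite.

**Corollary 2.** *Let $h\in C^1(X)$ satisfy $\mathcal S\subset\mathcal C$ and $\{h=0\}=\partial\mathcal S$. Suppose that, for each constant $u_{\rm d}\in U$, the filter (12) is feasible and locally Lipschitz on a neighborhood of $\mathcal S$. Then all conclusions of Theorem 2 hold.*

*Proof.* Any of these filters, cut off away from $\mathcal S$, gives (P2). Suppose that (P1) fails at $x_0=(q,0)$. The constraint in (12) then reads $0\ge0$ at $x_0$, so $k(x_0)=u_{\rm d}$. Apply this to the four vertices of $U$. By continuity and convexity, every input in $U/2$ satisfies the constraint on a neighborhood of $x_0$. Trajectories from $x_0$ with such inputs cannot leave $\mathcal S$ within this neighborhood.

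However, they reach every state sufficiently close to $x_0$. The pose vector fields $(e,\pm1/(2\rho))$ are bracket generating. By the Chow–Rashevskii theorem, short and slow forward and reverse arcs, with stops between them, reach every nearby pose. A final straight acceleration supplies any small speed. Hence $x_0\in\operatorname{int}\mathcal S$, a contradiction. ∎

**Remark 1.** Theorem 2(a) does not use (P2), so it also holds without input limits. If $h$ depends only on $(y,\dot y)$, then $h_0$ is independent of the heading, and $\mathcal P$ must be empty. Thus no tuning of the four constructions in [6] gives a strict CBF for the bicycle whose safe set avoids the obstacle and contains a state of rest.

**Remark 2.** The radii in Theorem 1 do not depend on $A$, but $A$ must be finite. With unlimited acceleration, $|y|^2-R^2-\delta\exp(-v)$ satisfies the strict CBF inequality for every $\delta>0$, because $h_v$ never vanishes.

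## IV. APPLICATION TO SAFE VEHICLE CONTROL

The example in [6] has wheelbase $2.5$ m and obstacle radius $4$ m. Table I evaluates Theorem 1 for this vehicle with two illustrative steering limits, and for a thin pole.

**TABLE I: Infimal parking radii**

| $R$ | Steering limit | $\rho$ | Speed-convex CBFs | All CBFs |
|---|---|---|---|---|
| 4 m | 30° | 4.33 m | 12.66 m | 4.33 m |
| 4 m | 35° | 3.57 m | 11.14 m | 4.00 m |
| 0.1 m | 30° | 4.33 m | 8.76 m | 4.33 m |

In the first row, dropping speed-convexity reduces the required clearance from $8.66$ m to $0.33$ m. In the second, the clearance can be arbitrarily small. A numerical search restricted to barriers that are concave in $v$ cannot find these safe sets, however flexible its dependence on the pose.

The third row shows a loss that no choice of CBF removes. By Corollary 1, for every continuous state feedback and every positive disturbance bound, some car parked $4$ m from the center of the pole can be driven into it. This includes continuous filters that combine several barrier constraints.

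## V. CONCLUSION

We determined the infimal parking radius of strict CBFs for a kinematic bicycle with bounded inputs near a circular obstacle. It is $\max\{R,\rho\}$ in general, $R+2\rho$ for speed-convex barriers, and infinite for gear-symmetric barriers. These values concern the worst heading and do not measure the volume of rejected states. We have not determined whether the finite infima are attained. Other obstacle shapes and controllers with memory or explicit time dependence remain to be studied.
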